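# Additive Corruption Cost and Logarithmic Regret for Lexicographic Bandits with an Unknown Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits with $M$ lexicographically ordered objectives. An adversary, who does not see the current action, may shift each reward by at most one, with an unknown budget $C$ per objective. In the existing budget-free guarantee, $KC(\log T)^2$ multiplies the sum of inverse gaps. Given the same inputs, namely the horizon $T$ and a trade-off parameter $\lambda$, we make the corruption cost additive and reduce the stochastic cost to a single $\log T$. On every objective $i$, our expected regret is
$$O\big(H^i\log(2M)\log T+\kappa^i\min\{M,K,\log T\}\,C\big).$$
The instance parameters satisfy $H^i\le\sum_{\Delta^i(a)>0}(\Lambda^i)^2/\Delta^i(a)$ and $\kappa^i\le\Lambda^i=1+\lambda+\dots+\lambda^{i-1}$, where $\Delta^i(a)$ is the reward gap. A simpler variant has the same corruption cost with high probability, with $\log(2M)$ replaced by $\log(MT/\delta)$. We prove that $H^i$ and $\kappa^i$ are the right coefficients on Gaussian instances whose suboptimal arms share one mean. We also prove that the factor $\log M$ is, in the worst case, the price of keeping this corruption cost without knowing $C$.

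## 1 Introduction

In a lexicographic bandit, each play returns a vector of $M$ rewards, and an objective matters only after all earlier ones are tied [Hüyük and Tekin, 2021]. Xue et al. [2025] added an adversary who corrupts the rewards with a budget of $C$ per objective. With known $C$, their algorithm CMOB-KB has regret $O\big(\sum_{\Delta^i(a)>0}((\Lambda^i)^2\log(MKT)/\Delta^i(a)+\Lambda^iC)\big)$ on objective $i$. With unknown $C$, their algorithm CMOB-UB has regret
$$O\Big(\sum_{\Delta^i(a)>0}\frac{(\Lambda^i)^2\,(1+KC)\log(MKT)\log T}{\Delta^i(a)}\Big).\tag{1}$$

Bound (1) has three weaknesses. First, the budget multiplies the stochastic term. Second, the bound grows as $(\log T)^2$ even without corruption. Third, every arm pays the factor $(\Lambda^i)^2$, which is exponential in $i$ when $\lambda>1$.

Additive bounds are known for one objective, but they control a single weighted sum of plays. Here each objective has its own weights, and an arm that is hard to reject on a late objective must not appear in the bound for the first. We therefore need to control the plays of each arm separately, while paying for the corruption only once.

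We work in the model of Xue et al. [2025], with $T$ and $\lambda$ known and $C$ unknown. Our contributions are as follows.

- We define an effective gap for each arm. It gives coefficients $H^i$ and $\kappa^i$ that are never larger than those of CMOB-KB and can be exponentially smaller.
- We prove the high-probability bound $O(H^i\log(MT/\delta)\log T+\kappa^i\min\{M,K,\log T\}C)$, which improves (1) (Theorem 1).
- In expectation, we reduce the first term to $H^i\log(2M)\log T$. More generally, accepting a factor $B\in[2,T]$ in the corruption term reduces it to $H^i(1+\log_BM)\log T$ (Theorem 2, our main result).
- We give lower bounds on explicit families of instances. They account for $H^i$ and $\kappa^i$ (Theorem 3), for the trade-off in $B$ (Theorem 4), and, for the positive-part regret that we bound, for the factor $M$ (Theorem 5).

## 2 Related Work

### 2.1 Corruption-tolerant Bandits

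Lykouris et al. [2018] introduced the model and used random subsampling to dilute corruption. Gupta et al. [2019] re-estimated all arms in geometrically growing epochs and obtained an additive cost of $O(KC)$. Ghaffari et al. [2024] and Hu and Chen [2025] reduced it to $O(C)$. Their stochastic terms have order $(\log T)^2$ in expectation and involve $K$ divided by the smallest gap.

For a unique optimal arm, Tsallis-INF [Zimmert and Seldin, 2021] has expected regret $O(\sum_a\log T/\Delta(a)+C)$, and Jin and Zhou [2026] attain the exact Gaussian constant in front of $\log T$. All of these results concern scalar rewards.

### 2.2 Multi-objective Bandits

Hüyük and Tekin [2021] studied lexicographic bandits under a priority-based regret. Without corruption and with $\lambda$ known, LexElim-In [Xue et al., 2026] exploits all objectives and replaces the gap of arm $a$ by $\max_j\Delta^j(a)/\Lambda^j$. Our effective gap is at least this large. Shi [2026] studies how communication affects corruption in cooperative multi-objective bandits. To our knowledge, (1) is the best previous bound for lexicographic bandits with an unknown budget.

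We borrow subsampling and doubling windows from Lykouris et al. [2018] and Gupta et al. [2019]. Testing discarded arms at random times goes back to Bubeck and Slivkins [2012] and Auer and Chiang [2016]. The latter also prove a lower bound over geometrically growing intervals, as we do in Theorem 4. Our audit is a backtracking random walk in the spirit of Feige et al. [1994].

## 3 Preliminaries

Each arm $a\in[K]$ has a mean $\mu(a)\in[0,1]^M$. The horizon $T\ge3$ is known, and round $t$ proceeds as follows.

1. Rewards $r_t(a)\in\mathbb R^M$ are drawn. Given the past, every $r_t^i(a)-\mu^i(a)$ is centered and 1-sub-Gaussian.
2. The adversary sees the past and $r_t$, and produces $\tilde r_t$ with $c_t^i:=\max_a|\tilde r_t^i(a)-r_t^i(a)|\le1$.
3. The agent picks $a_t$ using its past observations and fresh random coins, and observes $\tilde r_t(a_t)$.

Let $C$ and $\bar C$ be numbers, unknown to the agent, such that almost surely
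$$\sum_{t=1}^Tc_t^i\le C\quad(i\in[M]),\qquad \sum_{t=1}^T\max_ic_t^i\le\bar C.\tag{2}$$
The second condition is no restriction, since $\bar C=MC$ always works. If only one objective is corrupted, or all are corrupted equally, then $\bar C=C$ works.

Let $a_*$ be an arm with the lexicographically largest mean, and let $\Delta(a)=\mu(a_*)-\mu(a)$. As in Xue et al. [2025], the agent is given $\lambda\ge0$ such that
$$-\Delta^i(a)\le\lambda\max_{j<i}\Delta^j(a)\qquad(i\ge2,\ a\in[K]).\tag{3}$$
Put $\Lambda^0=0$ and $\Lambda^i=1+\lambda\Lambda^{i-1}$.

The regret on objective $i$ is $R^i(T)=\sum_t\Delta^i(a_t)$. We bound the larger quantity $R^i_+(T)=\sum_t\max\{\Delta^i(a_t),0\}$. Throughout, $\|\cdot\|$ is the maximum norm and $O(\cdot)$ hides only absolute constants. Proofs are in the appendix.

## 4 Effective Gaps of Lexicographic Bandits

For $d\in\mathbb R^M$, define
$$\psi(d)=\max\Big\{d^1,\ \max_{2\le i\le M}\min_{j<i}\frac{d^i+\lambda d^j}{1+\lambda}\Big\}.$$

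**Definition 1 (Effective Gap).** The effective gap of arm $a$ is $D(a)=\psi(\Delta(a))$.

**Lemma 1.**

(a) The function $\psi$ is 1-Lipschitz, $\psi(0)=0$, and $\psi(d+s\mathbf 1)=\psi(d)+s$.

(b) An arm $a_*$ is lexicographically optimal and satisfies (3) if and only if $\psi(\mu(a)-\mu(a_*))\le0$ for all $a$.

(c) Under (3), $0\le D(a)\le1$ and $\Delta^i(a)\le\Lambda^iD(a)$ for all $i$. For each $i$, equality holds for some arm with $D(a)>0$ in some instance.

Thus $\psi(\mu(a')-\mu(a))>0$ certifies that $a$ is not optimal. Our bounds use
$$H^i=\sum_{\Delta^i(a)>0}\frac{\Delta^i(a)}{D(a)^2},\qquad \kappa^i=\max_{\Delta^i(a)>0}\frac{\Delta^i(a)}{D(a)},\qquad \Gamma^i=\min\{\bar C,\ K^iC,\ C\ln T\},$$
where $K^i$ counts the arms with $\Delta^i(a)>0$ and an empty maximum is zero. By Lemma 1(c), and taking $\bar C\le MC$,
$$H^i\le\sum_{\Delta^i(a)>0}\frac{(\Lambda^i)^2}{\Delta^i(a)},\qquad\kappa^i\le\Lambda^i,\qquad\Gamma^i\le\min\{M,K^i,\ln T\}\,C.\tag{4}$$

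The first two inequalities can be very loose. An arm that loses only on objective $M\ge2$, by an amount $\rho$, has $D(a)=\rho/(1+\lambda)$. It contributes $(1+\lambda)^2/\rho$ to $H^M$, compared with $(\Lambda^M)^2/\rho$ in the bounds for CMOB-KB and LexElim-In.

## 5 Algorithms

We first describe a cascade of elimination levels that keeps renewing its estimates. We then replace most renewals by cheap audits.

### 5.1 High-probability Method: Eager Cascade

Level $k=1,2,\dots$ has accuracy $\varepsilon_k=8^{-k}$ and sample size $N_k=64^kN_0$. Each round begins with a call to level 1 on the set $[K]$. A called level either plays an arm or calls the next level on a subset.

Level $k$ counts its calls with a clock $\tau_k$, initially zero. Its *window* $m\ge0$ consists of the calls with $2^m\le\tau_k<2^{m+1}$ and has length $W=2^m$. The level keeps a list $\mathcal L_k$ of the arms it has received, in order of arrival. For some of them it stores an estimate $\theta_k(a)$. An estimate marked *stale* stays in use until the next measurement of that arm ends.

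Estimates are obtained by probes. A *probe* of arm $a$ with size $n$ and duration $d$ lasts for $d$ consecutive calls of its level. It requests $a$ with probability $p(a)=2n/d$ in each call until it has $n$ samples, and with probability zero afterwards. It returns their average, or $0$ if it obtained fewer than $n$. A *measurement* is a probe of size $N_k$ that lasts for a whole window. An arm with no running probe has $p(a)=0$.

**Algorithm 1: Level$(k,\mathcal A)$**

1. Increase $\tau_k$ by one. Append to $\mathcal L_k$ the arms of $\mathcal A$ that it lacks.
2. If this call opens a window $m$, record $\mathcal A^\circ=\mathcal A$. For each of the first $\lfloor W/(2N_k)\rfloor$ arms $a$ of $\mathcal L_k$:
   - start a measurement if $a$ has a stale estimate, or if it has no estimate and $a\in\mathcal A^\circ$;
   - start an audit if $a$ has a non-stale estimate and $b$ divides $m$ (this case arises only in Section 5.2).
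3. With probability $p(a)$ for each $a$, play $a$ for its probe. With the remaining probability, do one of the following.
   - *Fill.* If $\tau_k<8N_k|\mathcal L_k|$, play the arm of $\mathcal L_k$ that level $k$ has played least.
   - *Eliminate.* Otherwise, let $\mathcal A'$ consist of those $a\in\mathcal A$ that have an estimate and satisfy $\psi(\theta_k(a')-\theta_k(a))\le6\varepsilon_k$ for every stored $\theta_k(a')$. If $\mathcal A'\neq\emptyset$, call Level$(k+1,\mathcal A')$. If not, play any arm of $\mathcal A$ (a *fallback* play).
4. If this call closes the window, process the measurements.
   - Raise an *alarm* if some result is more than $2\varepsilon_k$ away from the stored estimate of the same arm.
   - For each measured arm, store the result if the arm is in $\mathcal A^\circ$, and erase its estimate otherwise.
   - After an alarm, mark all estimates of this level stale, including the new ones.

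Every probe will have $p(a)\le2N_k/W$, so step 3 is well defined. The recursion is finite because level $k$ eliminates only when $\tau_k\ge8N_k$.

The *Eager Cascade* takes $N_0=\lceil8\ln(4MT/\delta)\rceil$ and marks every estimate stale as soon as it is stored.

**Theorem 1.** *In the model of Section 3, let $\delta\in(0,1)$. With probability at least $1-\delta$, the Eager Cascade satisfies, for all $i\in[M]$,*
$$R^i(T)\le R_+^i(T)=O\big(H^i\ln(MT/\delta)\ln T+\kappa^i\Gamma^i\big).$$

**Remark 1.** By (4), this bound is never worse than that of CMOB-UB, up to an absolute constant. The coefficient of $C$ falls from $K(\log T)^2\sum_a(\Lambda^i)^2/\Delta^i(a)$ to at most $\Lambda^i\min\{M,K^i,\ln T\}$. Even CMOB-KB, which knows $C$, has the coefficient $\Lambda^iK^i$.

### 5.2 Logarithmic-regret Method: Lazy Cascade

The second logarithm in Theorem 1 comes from measuring each arm in every window. The *Lazy Cascade* keeps an estimate until an alarm is raised or the estimate *expires* in an audit.

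Fix $B=2^b$ with $b$ a positive integer and $B\le T$. Let $Q$ be the least power of two with $Q\ge\max\{8,\,2+2\log_BT\}$. Put
$$n_k=64^k\lceil8\ln(4MB^{16})\rceil,\qquad N_k=16Qn_k .$$

**Algorithm 2: Audit of $\theta_k(a)$ in a window of length $W$**

1. Set the height $z=1$.
2. Run a *check*, which is a probe of $a$ with size $n_k$ and duration $d_z=W/(16\min\{2^{z-1},Q\})$.
3. The check *agrees* if its result is within $2\varepsilon_k$ of $\theta_k(a)$, and *disagrees* otherwise. Decrease $z$ by one in the first case and increase it by one in the second.
4. Return to step 2 unless $z=0$, the window has ended, or the estimate has expired. A check unfinished at the end of the window is dropped.

An estimate expires, and becomes stale, when its $Q$-th check starts, counted over all its audits.

Without corruption, an accurate estimate uses about one check per audit. A wrong estimate drives $z$ upward, so its checks get shorter and it expires within one window. Ending the audit requires agreement at height 1, which is costly for the adversary. The resulting alarm renews all arms at once, so one detected error is enough even if many estimates are wrong.

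**Theorem 2.** *In the model of Section 3, for every power of two $B\in[2,T]$, the Lazy Cascade satisfies, for all $i\in[M]$,*
$$\mathbb E R^i(T)\le\mathbb E R^i_+(T)=O\big(H^i(1+\log_BM)\ln T+B\kappa^i\Gamma^i\big).$$
*In particular, for $B=2$,*
$$\mathbb E R^i(T)=O\Big(\sum_{\Delta^i(a)>0}\frac{(\Lambda^i)^2\ln(2M)\ln T}{\Delta^i(a)}+\Lambda^i\min\{M,K^i,\ln T\}\,C\Big).$$

**Remark 2.** For a fixed number of objectives, Theorem 2 recovers in expectation the guarantee of CMOB-KB without knowing $C$. It also removes the factor $K^i$ from that guarantee's corruption term. The optimal arm need not be unique, and arms with $\Delta^i(a)\le0$ do not enter the bound for objective $i$.

## 6 Lower Bounds

The first result shows that $H^i$ and $\kappa^i$ are the right coefficients when all suboptimal arms share one mean, which includes the two-arm case. Its hypothesis holds, for large $T$, for any algorithm with $o(\sqrt T)$ first-objective regret on uncorrupted instances.

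**Theorem 3.** *Consider an instance satisfying (3), with means in $[0,1/3]^M$, in which arms $2,\dots,K$ share a gap vector $\Delta$ with $D=\psi(\Delta)>0$. The noise is one standard Gaussian added to all coordinates. Let $\nu_a$ be the instance with all means of arm $a\ge2$ raised by $2D$; it also satisfies (3). Suppose an algorithm has $\mathbb ER^1(T)\le D\sqrt T$ on every uncorrupted $\nu_a$. Then the following hold on the original instance whenever $\Delta^i>0$.*

*(a) Without corruption, $\mathbb ER^i(T)\ge H^i\min\{D^2\sqrt T,\ \tfrac12\ln(\sqrt T/8)\}$.*

*(b) If $2\sqrt T\le\lfloor C/(2D)\rfloor\le T$, an adversary with $\bar C=C$ forces $\mathbb ER^i(T)\ge\kappa^iC/8$.*

The next result concerns the factor $\log_BM$.

**Theorem 4.** *Let $\lambda=1/2$, $K=2$, $M\ge2$ and $\rho\in(0,1/2]$, with independent standard Gaussian noise in each coordinate. Let $\mu(1)=\frac12\mathbf 1$. In instance $\nu_0$ let $\mu(2)=\mu(1)-\frac\rho2e_M$, and in instance $\nu_j$, $1\le j<M$, let $\mu(2)=\mu(1)+\rho e_j-\frac\rho2e_M$. Let $B$ be a positive integer and $\sqrt T\ge\max\{34B,\rho^{-2}\ln M\}$.*

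*Suppose an algorithm has $\mathbb ER^j(T)\le\rho\sqrt T+BC$ on every $\nu_j$ with $j\geq1$, for every $C$ and every adversary of budget $C$ that corrupts only objective $j$. Then on the uncorrupted $\nu_0$,*
$$\mathbb ER^M(T)\ge\frac{\ln M\,\ln T}{128\rho\ln(17B)}.$$

**Remark 3.** These instances have $\kappa^i\le2$, and $\nu_0$ has $H^M=9/(2\rho)$. Hence the trade-off of Theorem 2 has the right order in the worst case. With known $C$, CMOB-KB has regret $O(\ln(MT)/\rho+C)$ on all of them. Ignorance of the budget therefore turns $\ln M+\ln T$ into $\ln M\cdot\ln T$.

**Remark 4.** Xue et al. [2025] ask whether knowledge of $\lambda$ can be dropped. Take $M=K=2$ and $\Delta=(0,1/3)$, which satisfies (3) for every $\lambda$. Consider an algorithm that does not take $\lambda$ and has $o(\sqrt T)$ first-objective regret on every uncorrupted instance. Theorem 3 applies to it with arbitrarily large $\lambda$. So $\mathbb ER^2(T)/\ln T\to\infty$ on this instance, and no bound $o(T)+\beta C$ with a constant $\beta$ holds. Conversely, every fixed instance satisfies (3) for large $\lambda$. Choosing $\lambda=\lambda(T)\to\infty$ slowly in Theorem 2 therefore loses only an arbitrarily slowly growing factor for large $T$.

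Finally, separate budgets can add up.

**Theorem 5.** *Let $\lambda=1/2$, $M\ge3$ and $K=2^{M-2}$. Let $C$ be a positive integer and $T\ge4^{M-2}C$. For any algorithm, even one that knows $C$, there are a noiseless instance satisfying (3), an adversary of budget $C$, and an objective $i$ with $\mathbb ER^i_+(T)\ge(M-2)C/16$.*

## 7 Conclusion and Future Work

Given $T$ and $\lambda$, lexicographic bandits admit logarithmic expected regret on every objective, with an additive cost for an unknown corruption budget.

Three questions remain. Our lower bounds hold on specific families, and we do not claim that $H^i$ is optimal for every configuration of $K$ arms. Theorem 5 uses exponentially many arms and the positive-part regret, so the best coefficient of $C$ is open for few arms and for the signed regret. We have also not optimized the constants or evaluated the algorithms empirically.

## References

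- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.
- F. Ghaffari, X. Wang, J. Zuo, and M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167, 2024.
- A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- Z. Hu and C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. NeurIPS, 2025.
- A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 2021.
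- T. Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- M. Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.
- B. Xue, X. Lin, Y. Wan, and Q. Zhang. Problem-dependent regret for lexicographic multi-armed bandits with adversarial corruptions. IJCAI, 2025.
- B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. AAAI, 2026. arXiv:2511.05802.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Proof of Lemma 1

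(a) The function $\psi$ is a maximum of minima of convex combinations of coordinates.

(b) The inequality $\psi(-\Delta(a))\le0$ says exactly that $\Delta^1(a)\ge0$ and that (3) holds for $a$. These conditions force the first nonzero coordinate of $\Delta(a)$ to be positive.

(c) Drop the argument $a$. We have $0\le\Delta^1\le D\le\|\Delta\|\le1$, which covers $i=1$. For $i\ge2$, some $j<i$ satisfies $\Delta^i+\lambda\Delta^j\le(1+\lambda)D$. By (3) and induction, $-\Delta^j\le\lambda\Lambda^{j-1}D$. Hence
$$\Delta^i\le(1+\lambda+\lambda^2\Lambda^{i-2})D=\Lambda^iD.$$

For equality, fix a small $s>0$. Put $\Delta^j=\Lambda^js$ when $j\equiv i\pmod2$, and $\Delta^j=-\lambda\Lambda^{j-1}s$ otherwise. Then $\Delta^1\in\{0,s\}$, and $\Delta^j+\lambda\Delta^{j-1}\in\{0,(1+\lambda)s\}$ for $j\ge2$. So (3) holds and $D\le s$, while $\Delta^i=\Lambda^is$. ∎

## B Analysis of the Cascade

This appendix applies to both variants. We omit the level index when it is fixed.

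### B.1 Probes

Consider a probe of arm $a$ with size $n$ and duration $d$. Let $S^i$ be the sum of $c_t^i$ over its $d$ calls, and let $\hat S^i$ be the sum over its plays. A finished probe is *irregular* if it has fewer than $n$ samples, or if its result $\hat\theta$ satisfies, for some $i$,
$$|\hat\theta^i-\mu^i(a)|>\varepsilon\quad\text{although}\quad\hat S^i\le\varepsilon n/2\ \text{ or }\ S^i\le\varepsilon d/16 .$$
All other probes are *regular*.

**Lemma 2.** *Given the history at its start, a probe is irregular with probability at most $4Me^{-n\varepsilon^2/8}$.*

*Proof.* Put $u=n\varepsilon^2/8$ and $p=2n/d$. We exclude three kinds of events.

First, by the Chernoff bound, the probe finishes with fewer than $n$ samples with probability at most $e^{-n/4}\le e^{-u}$.

Second, given the past, the decision to sample is independent of $r_t$. The noise terms of the samples are therefore conditionally 1-sub-Gaussian. For each $i$, the probability of obtaining $n$ samples whose average noise exceeds $\varepsilon/2$ in absolute value is at most $2e^{-u}$.

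Third, the coin of the level is independent of $c_t^i\in[0,1]$, and $1+p(e^c-1)\le e^{2pc}$ for $c\in[0,1]$. Hence the running value of $\exp(\hat S^i-2pS^i)$ is a supermartingale. So $\hat S^i>2pS^i+u$ has probability at most $e^{-u}$.

These events have total probability at most $(3M+1)e^{-u}$. Outside them, $S^i\le\varepsilon d/16$ implies $\hat S^i\le\varepsilon n/4+u\le\varepsilon n/2$. In turn, $\hat S^i\le\varepsilon n/2$ implies an error of at most $\varepsilon$ in coordinate $i$. ∎

Let $\mathcal E$ be the event that all measurements are regular and, in the lazy variant, that every estimate has fewer than $Q/8$ irregular checks.

The windows opened at level $k$ have total length at most $2T$. So there are at most $\sum_kT/N_k\le T$ measurements, and in the eager variant $\Pr(\mathcal E^c)\le\delta$.

In the lazy variant, a check is irregular with conditional probability at most $\eta:=B^{-16}$, and a measurement with probability at most $B^{-Q}$. An estimate has at most $Q$ checks, run one after another. At least $Q/8$ of them are irregular with probability at most $2^Q\eta^{Q/8}\le B^{-Q}$. Since $B^{-Q}\le1/(4T^2)$, we get $\Pr(\mathcal E^c)\le1/T$.

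### B.2 Heavy windows

Identify a window with the set of rounds in which its calls occur. A completed window $I$ of level $k$ is *heavy* if $\sum_{t\in I}c_t^i>\varepsilon_k|I|/512$ for some $i$, and *light* otherwise. Let $h_k$ be the total length of the heavy windows of level $k$.

An estimate is *accurate* if $\|\theta_k(a)-\mu(a)\|\le\varepsilon_k$, and *wrong* if this distance exceeds $3\varepsilon_k$. On $\mathcal E$, measurements in light windows give accurate results.

**Lemma 3.** *We have $\varepsilon_kh_k\le1024\,C$ for every $k$, and $\sum_k\varepsilon_kh_k\le1024\,\bar C$.*

*Proof.* The heavy windows of level $k$ have distinct power-of-two lengths below $512C/\varepsilon_k$. This gives the first claim.

For the second we use a Vitali-type covering argument. Scan the heavy windows by increasing level, and select each one that is disjoint from those already selected. An unselected window $I'$ of level $j$ meets a selected window $I$ of some level $k<j$. In a common round,
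$$|I'|\le\tau_j\le\tau_k<2|I|,$$
so $|I'|\le|I|$. For fixed $I$ and $j$, such windows have total length at most $2|I|$. Therefore
$$\sum_k\varepsilon_kh_k\le\Big(1+2\sum_{s\ge1}8^{-s}\Big)\sum_{I\text{ selected}}\varepsilon_{\mathrm{level}(I)}|I|\le\frac97\cdot512\,\bar C.\qquad∎$$

### B.3 Errors across levels

A call is *faulty* if it reaches the elimination step while, at its level, $a_*$ has no estimate or some estimate is wrong. Let $V_k$ be the largest value of $\tau_j$ at a faulty call of a level $j\le k$. Let $Y_k$ be the largest value of $\tau_k$ at a call of level $k$ that begins with a wrong estimate stored there. Empty maxima are zero, so $V_0=0$.

**Lemma 4.**

*(a) If level $k$ eliminates with $\tau_k>V_k$, then $a_*\in\mathcal A'$, and $D(a)\le12\varepsilon_k$ for all $a\in\mathcal A'$.*

*(b) $V_k\le\max\{4V_{k-1},Y_k\}$.*

*Proof.* (a) In this round every level $j\le k$ eliminates with $\tau_j\ge\tau_k>V_k$, so none of these calls is faulty. By Lemma 1(a,b), $\psi(\theta_j(a')-\theta_j(a_*))\le6\varepsilon_j$ for all stored estimates. Hence $a_*$ passes each of these levels. For $a\in\mathcal A'$,
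$$D(a)\le\psi(\theta_k(a_*)-\theta_k(a))+6\varepsilon_k\le12\varepsilon_k.$$

(b) It suffices to consider a call of level $k$, in window $m$, that eliminates while $a_*$ has no estimate. Then
$$|\mathcal L_k|\le\frac{\tau_k}{8N_k}<\frac{2^{m-1}}{2N_k}.$$
So $m\ge1$, and step 2 considered the whole list when window $m-1$ opened. Had $a_*$ belonged to $\mathcal A^\circ$ at that call, it would have an estimate throughout window $m$. Therefore it did not. By (a), $k\ge2$ and $2^{m-1}\le\tau_{k-1}\le V_{k-1}$ in that round. The faulty call thus has $\tau_k<2^{m+1}\le4V_{k-1}$. ∎

### B.4 Counting plays

Partition the arms with $D(a)>0$ into the groups
$$G_k=\{a:12\varepsilon_k<D(a)\le96\varepsilon_k\},\qquad k\ge1 .$$
By Lemma 1(c), no other arm contributes to $R_+^i$.

A *term* of arm $a$ at level $j$ opens with a measurement for which $a\in\mathcal A^\circ$. It contains that measurement, the audits of the resulting estimate, and the next measurement of $a$, which may also open the next term. Every probe belongs to a term, and a term has at most $3N_j$ plays.

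Let $Z_j(a)$ count the terms of $a$ at level $j$ that have a probe after the last heavy window of that level. If there is no heavy window, all terms count.

**Lemma 5.** *On $\mathcal E$, each $a\in G_k$ is played at most $\sum_{j\le k}N_j(8+3Z_j(a))+e(a)$ times, where $e(a)\ge0$ and*
$$\varepsilon_k\sum_{a\in G_k}e(a)\le800\sum_{j\le k}2^{j-k}\varepsilon_j(h_j+Y_j).\tag{5}$$

*Proof.* When level $j$ fills, the chosen arm has been played by that level fewer than $8N_j$ times. So each arm has at most $8N_j$ fill plays at level $j$.

*Levels $j\le k$.* At most $2h_j$ plays occur up to the end of the last heavy window. By Lemma 4(a), there are at most $V_j$ fallback plays. Charge both kinds to $e$. The remaining plays of $a$ number at most $N_j(8+3Z_j(a))$.

*Levels $j>k$.* Charge all these plays to $e$. Call the first $V_k$ calls of level $k$ *early*. They contain at most $V_k$ plays in total.

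By Lemma 4(a), an arm $a\in G_k$ is passed beyond level $k$ only in early rounds. Suppose this happens, and let $\ell>k$ be the deepest level that ever receives $a$. After the early rounds, a level $j\in(k,\ell]$ opens no term of $a$ and makes no fallback play of $a$. It can only fill and finish one term, which costs at most $11N_j$ plays. The sum over these levels is at most $12N_\ell=768N_{\ell-1}$.

When $a$ was passed to level $\ell$, it had an estimate at level $\ell-1\ge k$. On $\mathcal E$, that estimate took $N_{\ell-1}$ plays of $a$, all in early rounds. Different arms use different rounds, so these numbers $N_{\ell-1}$ sum over $G_k$ to at most $V_k$.

Altogether,
$$\sum_{a\in G_k}e(a)\le769V_k+\sum_{j\le k}(2h_j+V_j).$$
Lemma 4(b) gives $V_k\le\sum_{j\le k}4^{k-j}Y_j$. Hence the right-hand side is at most $800\sum_{j\le k}4^{k-j}(h_j+Y_j)$. Multiplying by $\varepsilon_k=8^{j-k}\varepsilon_j$ proves (5). ∎

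We now convert play counts into regret. Suppose each $a\in G_k$ is played at most $64^kF+e'(a)$ times, where $F\ge1$ and $e'\ge0$. Put $x_k=\varepsilon_k\sum_{a\in G_k}e'(a)$. Then
$$R_+^i(T)\le96^2FH^i+96\kappa^i\min\Big\{\sum_kx_k,\ \min\{K^i,\ln T\}\max_kx_k\Big\}.\tag{6}$$
Indeed, on $G_k$ we have $64^k\le96^2/D(a)^2$ and $\Delta^i(a)\le96\kappa^i\varepsilon_k$. The excess $e'$ can be dropped when $64^k\ge T$. At most $\min\{K^i,\ln T\}$ of the other groups contain an arm with $\Delta^i(a)>0$. The same argument bounds $\mathbb ER_+^i(T)$ in terms of expected counts.

### B.5 Proof of Theorem 1

Work on $\mathcal E$. A level has at most $1+\log_2T$ windows, which bounds $Z_j(a)$. Every estimate used in window $m$ was measured in window $m-1$, so it can be wrong only if window $m-1$ is heavy. Hence $Y_j\le4h_j$.

Take $e'=e$. By Lemma 3 and (5), $x_k=O(C)$ and $\sum_kx_k=O(\bar C)$. Now apply (6) with $F=O(N_0\ln T)$. ∎

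## C Proof of Theorem 2

### C.1 Wrong estimates are removed quickly

**Lemma 6.** *Suppose an audit starts with a wrong estimate. The conditional probability that its window is light and the estimate does not expire in it is at most $B^{-2}$.*

*Proof.* Assume this event, and let $P$ be the total duration of the agreeing checks. We first show that $P\ge W/16$.

If the height reaches $0$, a check of duration $d_1=W/16$ agreed. Otherwise the checks cover the window, and we bound their durations.

- The checks with $2^{z-1}\ge Q$ take at most $Q\cdot W/(16Q)=W/16$ calls.
- An unfinished check takes at most $W/16$ calls.
- At any other height, $d_z=2d_{z+1}$. The disagreeing checks at height $z$ outnumber the agreeing checks at height $z+1$ by at most one. So the disagreeing checks at these heights take at most $W/8+2P$ calls.

Thus $W\le W/4+3P$, and $P\ge W/4$.

Fix $i$ with $|\theta^i(a)-\mu^i(a)|>3\varepsilon$. An agreeing check errs by more than $\varepsilon$ in coordinate $i$. It is therefore irregular or has $S^i>\varepsilon d/16$. In a light window, checks of the second kind have total duration at most $W/32$. So irregular checks have total duration at least $W/32$.

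The durations of all started checks sum to at most $2W$. The expected total duration of irregular checks is therefore at most $2\eta W$. Markov's inequality bounds the probability by $64\eta\le B^{-2}$. ∎

**Lemma 7.** $\mathbb E[Y_k\mathbb I_{\mathcal E}]\le16B\,\mathbb Eh_k$.

*Proof.* At the end of each heavy window $m$, pick the first arm with a wrong estimate, if there is one. Follow the subsequent audits of that estimate. Let $g_m$ be the length of their initial run of audits that lie in light windows and do not cause expiry. Put $g_m=0$ if no estimate is wrong.

By Lemma 6, given the history at the end of window $m$, we have $\Pr(g_m\ge g)\le B^{-2g}$. So the conditional mean of $B^{g_m}$ is at most $2$.

Now work on $\mathcal E$. If there is no heavy window, then $Y_k=0$. Otherwise, let $m$ be the last one. No wrong estimate is created later. If one exists at the end of window $m$, the following happens, as far as the clock runs.

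1. The chosen estimate is stale by the end of window $m+b(g_m+1)$, since otherwise it would pass $g_m+1$ audits.
2. In the window after it becomes stale, its arm is measured accurately, which raises an alarm.
3. In the window after the alarm, every stored estimate is erased or replaced by an accurate one.

In every case $Y_k\le2^{m+3}B^{g_m+1}$. Hence
$$Y_k\mathbb I_{\mathcal E}\le8B\sum_{m\text{ heavy}}2^mB^{g_m}.$$
Whether window $m$ is heavy is determined at its end, so taking expectations proves the lemma. ∎

### C.2 Accurate estimates rarely expire

Let $X_j(a)$ count the accurate estimates of arm $a$ at level $j$ that expire.

**Lemma 8.**

*(a) On $\mathcal E$, $Z_j(a)\le4+X_j(a)$.*

*(b) On $\mathcal E$, $\sum_{j,a}\varepsilon_jN_jX_j(a)\le256\,\bar C$.*

*(c) We can write $X_j(a)=X'_j(a)+X''_j(a)$ with nonnegative parts, where $\mathbb E[X'_j(a)\mathbb I_{\mathcal E}]\le1$ and $\varepsilon_jN_j\sum_aX''_j(a)\le512\,C$.*

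*Proof.* (a) Consider the windows after the last heavy one. They raise at most two alarms. Indeed, in the window following the first alarm, all estimates are erased or made accurate, and two accurate vectors are within $2\varepsilon$ of each other.

Every term opened in these windows, except the last, has an accurate estimate that became stale through an alarm or through expiry. So at most $3+X_j(a)$ terms are opened in them. At most one earlier term is still running.

(b) An estimate has at most $1+\log_BT\le Q/2$ audits. An audit with $x$ disagreeing checks starts at most $2x+1$ checks. So an expired estimate has at least $Q/4$ disagreeing checks, and on $\mathcal E$ at least $Q/8$ of these are regular.

If the estimate is accurate, each such check errs by more than $\varepsilon$ in some coordinate $i$, so it has $\hat S^i>\varepsilon n/2$. The sum of $\max_ic_t^i$ over the plays of these checks is therefore at least $Q\varepsilon n/16=\varepsilon N/256$. Different checks, at any levels, play in different rounds. Summing proves (b).

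(c) Let $m_0$ be the least $m\ge0$ with $2^m\ge512C/\varepsilon$. Let $X''$ count the estimates in $X$ measured before window $m_0$, and let $X'$ count the others. At most $(2^{m_0}-1)/(2N)\le512C/(\varepsilon N)$ measurements take place before window $m_0$. This bounds $X''$.

Consider an audit of an accurate estimate in window $m_0+s$, $s\ge0$. At heights $z\le s+2$ we have $d_z\ge2^{m_0}/32\ge16C/\varepsilon$. A check at such a height disagrees only if it is irregular.

Since $2\eta+1/2\le1$, the process $2^z$ is a supermartingale until $z=s+3$, where we set it to zero when the audit stops. It starts at $2$, so the audit reaches height $s+3$ with probability at most $2^{-s-2}$.

By the proof of (b), on $\mathcal E$ each estimate counted by $X'_j(a)$ has a regular disagreeing check. One of its audits must therefore have reached that height. Thus $\mathbb E[X_j'(a)\mathbb I_{\mathcal E}]\le\sum_{s\ge0}2^{-s-2}\le1$. ∎

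### C.3 Conclusion of the proof

The event $\mathcal E^c$ adds at most one to each expected play count. On $\mathcal E$, Lemmas 5 and 8(a) bound the plays of $a\in G_k$ by
$$\sum_{j\le k}N_j\big(20+3X_j(a)\big)+e(a).$$
By (5) and Lemmas 3 and 7, each number $\varepsilon_k\sum_{a\in G_k}\mathbb E[e(a)\mathbb I_{\mathcal E}]$ is $O(BC)$, and their sum over $k$ is $O(B\bar C)$.

We apply (6) to the expected counts twice, both times with $F=O(N_0)$.

- Put $e(a)$ and all the terms $3N_jX_j(a)$ into $e'(a)$. Since $\varepsilon_k\le\varepsilon_j$ for $j\le k$, Lemma 8(b) gives $\sum_kx_k=O(B\bar C)$.
- Absorb the terms $3N_jX'_j(a)$ into $64^kF$, and put $e(a)$ and the terms $3N_jX''_j(a)$ into $e'(a)$. Lemma 8(c) gives $x_k=O(BC)+O\big(C\sum_{j\le k}8^{j-k}\big)=O(BC)$.

The better of the two bounds is $O(N_0H^i+B\kappa^i\Gamma^i)$. Finally, $B\le T$ gives
$$N_0=O\big(\log_BT\cdot\ln(MB)\big)=O\big((1+\log_BM)\ln T\big).\qquad∎$$

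## D Proofs of the Lower Bounds

Write $T(a)$ for the number of plays of arm $a$.

### D.1 Proof of Theorem 3

By Lemma 1(a), in $\nu_a$ every $a'\ne a$ has $\psi(\mu(a')-\mu(a))\le-D$. So $a$ is optimal, (3) holds, and all other arms have a first-objective gap of at least $D$. The means remain in $[0,1]$ because $D\le1/3$. The hypothesis now gives $\mathbb E_{\nu_a}[T-T(a)]\le\sqrt T$.

(a) We use the Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ and the chain rule for relative entropy [Lattimore and Szepesvári, 2020, Chapters 14–15]. Each play of $a$ contributes $2D^2$ to the divergence between the original instance and $\nu_a$.

Suppose $\mathbb ET(a)\le\sqrt T$, and take $A=\{T(a)\ge T/2\}$. Markov's inequality gives
$$\frac4{\sqrt T}\ge\frac12e^{-2D^2\mathbb ET(a)}.$$
So in all cases $\mathbb ET(a)\ge\min\{\sqrt T,\ln(\sqrt T/8)/(2D^2)\}$. Multiply by $\Delta^i$ and sum over $a\ge2$.

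(b) The adversary adds $2D$ to all rewards of arm 2 in the first $m=\lfloor C/(2D)\rfloor$ rounds. These rounds are distributed as under $\nu_2$. Hence $\mathbb ET(2)\ge m-\sqrt T\ge m/2\ge C/(8D)$. Since $\kappa^i=\Delta^i/D$, the claim follows. ∎

### D.2 Proof of Theorem 4

All the instances satisfy (3). Arm 1 is optimal in $\nu_0$, and arm 2 is optimal in the others. Put $t_m=\lceil\sqrt T\rceil(17B)^m$ and $n=\lfloor\rho^{-2}\ln M\rfloor$. Then $\ln M/(2\rho^2)\le n\le\sqrt T$.

Fix $m$ with $t_{m+1}\le T$. Let $A$ be the event that arm 2 is played at least $n$ times in $(t_m,t_{m+1}]$.

In $\nu_j$, let the adversary subtract $\rho$ from objective $j$ of arm 2 up to round $t_m$, and call the resulting law $P_j$. Its budget is $\rho t_m$, so the hypothesis gives $\mathbb E_jT(1)\le2Bt_m$. The interval has length at least $16Bt_m$. By Markov's inequality, $P_j(A)\ge3/4$.

Let $P_0$ be the law of the uncorrupted $\nu_0$. The event $A$ is determined by the agent's coins, the observations up to $t_m$, the later samples of arm 1, and the first $n$ samples of arm 2 after $t_m$. Only these last $n$ samples have different laws under $P_0$ and $P_j$.

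We apply the standard second-moment method to them. Their likelihood ratios $L_j$ satisfy $\mathbb E_0L_j^2=e^{n\rho^2}\le M$, and $\mathbb E_0L_jL_{j'}=1$ for $j\ne j'$. The uniform mixture over $1\le j<M$ therefore has
$$\chi^2=\frac{e^{n\rho^2}-1}{M-1}\le1 .$$
Its total variation distance from the null law is at most $\frac12\sqrt{\chi^2}\le\frac12$. Hence $P_0(A)\ge1/4$.

Under $P_0$, each interval thus contributes at least $(\rho/2)(n/4)\ge\ln M/(16\rho)$ to $\mathbb ER^M(T)$. Since $\sqrt T\ge34B$, the number of intervals is at least
$$\Big\lfloor\frac{\ln(\sqrt T/2)}{\ln(17B)}\Big\rfloor\ge\frac{\ln T}{8\ln(17B)}.\qquad∎$$

### D.3 Proof of Theorem 5

Index the arms by $x\in\{-1,1\}^{M-2}$, and draw $\sigma$ uniformly from the same set. With $f(x)=\frac14\sum_j4^{-j}x_j$, put
$$\mu^j(x)=\tfrac12+4^{-j}\sigma_jx_j\quad(j\le M-2),\qquad\mu^{M-1}(x)=\tfrac12+f(x),\qquad\mu^M(x)=\tfrac12-f(x).$$

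The optimal arm is $\sigma$, and the first $M-2$ gaps of every arm are nonnegative. If $x$ first differs from $\sigma$ at position $j$, then $\Delta^j(x)=2\cdot4^{-j}$ and
$$\tfrac13\,4^{-j}\le|f(\sigma)-f(x)|\le\tfrac23\,4^{-j}.$$
So (3) holds with $\lambda=1/2$.

For each $j\le M-2$, the adversary reports $1/2$ on objective $j$ during the first $4^jC$ rounds. This uses budget $C$. In these rounds, $a_t$ differs from $\sigma$ at position $j$ with probability $1/2$. When it does, one of its last two gaps is at least $4^{-j}/3$.

The rounds in $(4^{j-1}C,4^jC]$ therefore contribute at least $C/8$ to $\mathbb E[R_+^{M-1}(T)+R_+^M(T)]$. Summing over $j$ gives $(M-2)C/8$. Hence some $\sigma$ and some $i\in\{M-1,M\}$ satisfy the claim. ∎
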